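\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,graphicx,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\newcommand{\mb}{\bm{b}}
\newcommand{\tP}{\mathcal{P}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Real}{Re}

\title{Minimax estimation of cut-off points from ordinal tensor observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cumulative link model describes an ordinal data tensor by a low-rank signal and a short vector of cut-off points. The existing guarantee gives both the same rate of convergence. We determine how far it can be improved. Suppose that $n$ random entries of an order-$K$, dimension-$d$ tensor of Tucker rank $r$ are observed, where $K\ge3$ and $2\le r\le d^{1/(K-1)}$, and let $D=Krd\log K$. For $n\ge D$, the minimax mean squared error is of order $D/n$ for the signal and of order $1/n+(D/n)^2$ for the cut-off points, with constants free of $K$, $r$, $d$ and $n$. Hence a single cut-off point needs as many observations for consistency as the whole tensor, this number exceeds the degrees of freedom by a factor $\log K$, and the parametric rate begins only at $n\asymp D^2$. We also find the minimax rate at every rank when all entries are observed. A one-step correction of the maximum likelihood estimator attains these rates. The uncorrected estimator does not: we give an example in which its squared error is $d$ times the optimal one.
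\end{abstract}

\section{Introduction}
Ratings and quantized measurements are often recorded as multiway arrays with ordered categorical entries. \citet{lee2020} model such an array by combining the cumulative link of \citet{mccullagh1980} with a signal tensor $\Theta$ of low Tucker rank. A vector $\mb$ of cut-off points divides the latent scale into categories. It says where one rating ends and the next begins, and in most applications it must be learned from the data.

For a fully observed tensor of order $K$, dimension $d$ and fixed rank, Lee and Wang prove that the constrained maximum likelihood estimator has mean squared error $O(d^{-(K-1)})$ for both $\Theta$ and $\mb$. They show that this is optimal for $\Theta$ and leave $\mb$ without a lower bound. Since $\mb$ has only a few coordinates and affects every observation, one might expect that $n$ entries determine it with squared error $1/n$. One might also expect that it can be learned from far fewer entries than the tensor. Both expectations are false when the tensor is sparsely observed.

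\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
 & \citet{lee2020} & This paper\\ \hline
Error for $\mb$, denoising & $d^{-(K-1)}$ & $d^{-K}$\\
Error for $\mb$, completion & -- & $1/n+(d/n)^2$\\
Lower bound for $\mb$ & -- & matching\\
Error for $\Theta$, completion & $\sqrt{d/n}$, known $\mb$ & $d/n$, unknown $\mb$\\
Sample size for consistency & $\tilde O(Kd)$, fixed $r$ & $\asymp Krd\log K$
\end{tabular}
\caption{Mean squared errors for fixed order $K$ and rank $r$, with $n\ge d$ entries observed. The last row of our column assumes $K\ge3$ and $2\le r\le d^{1/(K-1)}$. The completion result of Lee and Wang also allows non-uniform sampling.}\label{tab:compare}
\end{table}

{\bf Our contributions.} Table~\ref{tab:compare} summarizes the results. The main one is a lower bound for the cut-off points that is sharp simultaneously in the sample size, dimension, rank and order (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). Its proof builds a low-rank signal from random phases whose effect on the data cannot be told apart from a movement of the cut-off points. The matching upper bound needs no condition on signal strength (Theorem~\ref{thm:upper}). Under complete observation we obtain the rate at all ranks (Theorem~\ref{thm:denoise}). Finally, we show that the bound of Lee and Wang for $\mb$ is tight for their own estimator, which is therefore not rate-optimal (Theorem~\ref{thm:mle}).

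Unknown quantization boundaries have also been fitted by likelihood in \citet{lan2014} and \citet{wang2019}. We know of no earlier minimax result for the boundaries in a low-rank model. Inference for the low-rank component itself, under signal strength conditions, is studied by \citet{ma2024} and \citet{huang2026}.

Estimating $\mb$ is an incidental parameter problem \citep{neyman1948}. \citet{chen2021} treat common parameters in nonlinear matrix factor models, including the ordered probit. They assume strong factors and a bounded number of missing entries in each row and column. For linear panels, \citet{zhu2019} and \citet{armstrong2022} obtain optimal rates without strong factors, and the latter show that least squares needs debiasing. Our correction is a one-step estimator in the sense of \citet{bickel1975}, and the elbow in our rate is analogous to the one in sparse regression \citep{cai2017}.

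The closest lower bound is Theorem 5.2 of \citet{carpentier2018}. They hide a rank-$r$ matrix of mean square $o(\sqrt r\,d/n)$ by changing the noise variance, and we borrow this idea of matching the law of each single entry. In our model the noise law is fixed and only the cut-off points can move. For tensors we hide a mean square of order $Krd\log K/n$, and we prove that no more can be hidden in this way. A factor $\log K$ is familiar from the Gaussian spiked tensor model with a spherical prior \citep{perry2020}. Here it arises for bounded tensors with sparsely sampled, discrete entries.

\section{Preliminaries}
Throughout, $K\ge2$, $d\ge4$, $1\le r\le d$ and $N=d^K$. The entries of $\Theta\in\R^{d\times\cdots\times d}$ are written $\theta_\omega$, with $\omega=(i_1,\ldots,i_K)\in[d]^K$. We write $\mathrm{rank}(\Theta)\le r$ if each of the $K$ mode unfoldings has rank at most $r$. The norms $\norm\cdot_F$, $\norm\cdot_\infty$ and $\norm\cdot$ are the Frobenius, maximum and Euclidean norms. The $i$-th slice of a tensor consists of the entries with $i_1=i$.

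Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\asymp$ depend only on the quantities $f,L,\alpha,\beta,\Delta$ of the next section. In particular they do not depend on $K,r,d$ or $n$.

\section{Model formulation and motivation}
\subsection{Observation model}
The labels $y_\omega\in[L]$, where $L\ge2$, are independent with
\[
\Prob(y_\omega\le\ell)=f(b_\ell-\theta_\omega),\qquad \ell\in[L-1].
\]
Setting $b_0=-\infty$ and $b_L=\infty$, the probability of category $y$ is $p_y(\theta,\mb)=f(b_y-\theta)-f(b_{y-1}-\theta)$. Each index enters the observed set $\Omega$ independently with known probability $\rho\in(0,1]$, independently of the labels. We put $n=\rho N$ and assume $n\ge1$. The case $\rho=1$ is denoising, and $\rho<1$ is completion.

\begin{assumption}\label{ass:link}
The known link $f$ is a distribution function. Its density $f'$ is positive, continuously differentiable, even and strictly log-concave.
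\end{assumption}

The logistic and probit links qualify. As in Section 8.1 of \citet{lee2020}, the true parameter $(\Theta^*,\mb^*)$ lies in $\tP\times\tB$, where
\begin{align*}
\tP&=\Big\{\Theta\colon \mathrm{rank}(\Theta)\le r,\ \norm\Theta_\infty\le\alpha,\ \textstyle\sum_\omega\theta_\omega=0\Big\},\\
\tB&=\{\mb\in\R^{L-1}\colon \norm\mb_\infty\le\beta,\ b_{\ell}-b_{\ell-1}\ge\Delta\text{ for }2\le\ell\le L-1\}.
\end{align*}
Here $\alpha,\beta,\Delta>0$, and $\tB$ is assumed to have nonempty interior. Centering $\Theta$ makes the parameters identifiable.

\subsection{Problem 1: Limits of estimation}
Define the minimax risks
\[
R_{\mb}=\inf_{\check\mb}\sup_{\tP\times\tB}\E\norm{\check\mb-\mb^*}^2,\qquad
R_\Theta=\inf_{\check\Theta}\sup_{\tP\times\tB}\frac1N\E\norm{\check\Theta-\Theta^*}_F^2 .
\]
(P1) How do $R_{\mb}$ and $R_\Theta$ depend on $n$, $d$, $r$ and $K$?

\subsection{Problem 2: Optimality of the M-estimator}
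The estimator of Lee and Wang is
\begin{equation}\label{eq:mle}
(\hat\Theta,\hat\mb)\in\argmax_{(\Theta,\mb)\in\tP\times\tB}\ \sum_{\omega\in\Omega}\log p_{y_\omega}(\theta_\omega,\mb).
\end{equation}
(P2) Does $\hat\mb$ attain $R_{\mb}$, and if not, which estimator does?

\section{Minimax rates}
\subsection{A one-step estimator}
For $\ell\in[L-1]$, define
\begin{equation}\label{eq:onestep}
\tilde b_\ell=\hat b_\ell+\frac1n\sum_{\omega\in\Omega}\psi_\ell(y_\omega,\hat\theta_\omega,\hat\mb),\qquad
\psi_\ell(y,\theta,\mb)=\frac{\mathbf 1\{y\le\ell\}-f(b_\ell-\theta)}{f'(b_\ell-\theta)} .
\end{equation}
Dividing by $f'$ gives the errors of all entries of $\hat\Theta$ the same first-order weight, so they cancel by the centering constraint. The same data are used in \eqref{eq:mle} and \eqref{eq:onestep}. Let
\[
D=(r^K+Krd)\log K,\qquad \delta^2(\Theta,\mb)=\frac1N\norm{\Theta-\Theta^*}_F^2+\norm{\mb-\mb^*}^2 .
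\]

\begin{thm}[Statistical convergence]\label{thm:upper}
For all $K,r,d,\rho$ and all $(\Theta^*,\mb^*)\in\tP\times\tB$, we have $\E\,\delta^4(\hat\Theta,\hat\mb)\le C(D/n)^2$ and
\begin{equation}\label{eq:expansion}
\tilde b_\ell-b^*_\ell=\frac1n\sum_{\omega\in\Omega}\psi_\ell(y_\omega,\theta^*_\omega,\mb^*)+\mathrm{Rem}_\ell,\qquad \E\,\mathrm{Rem}_\ell^2\le C\frac{D^2}{n^2}.
\end{equation}
In particular, $\E\norm{\tilde\mb-\mb^*}^2\le C(1/n+D^2/n^2)$.
\end{thm}

The proof applies to any feasible $(\hat\Theta,\hat\mb)$ whose likelihood is at least that of the truth. The expansion also gives confidence intervals that remain valid for arbitrarily weak signals.

\begin{cor}[Inference]\label{cor:clt}
Let $\hat\sigma_\ell^2$ be the average over $\omega\in[d]^K$ of $f(1-f)/(f')^2$ evaluated at $\hat b_\ell-\hat\theta_\omega$. If $n/D^2\to\infty$, then $\sqrt n(\tilde b_\ell-b^*_\ell)/\hat\sigma_\ell$ converges in law to $N(0,1)$ along every sequence of parameters in $\tP\times\tB$.
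\end{cor}

\subsection{Lower bound for tensor completion}
The term $(D/n)^2$ cannot be removed by any further bias correction.

\begin{thm}[Minimax lower bound]\label{thm:lower}
The bounds
\[
R_{\mb}\ge c\min\Big\{1,\ \frac1n+\frac{D_*^2}{n^2}\Big\},\qquad R_\Theta\ge c\min\Big\{1,\ \frac{D_*}{n}\Big\}
\]
hold in each of the following cases:
\begin{enumerate}
\item[(i)] $D_*=d$, for all $K\ge2$ and $r\ge1$;
\item[(ii)] $D_*=Krd\log K$, if $K\ge3$ and $2\le r\le\sqrt d$.
\end{enumerate}
The first bound already holds for estimating $b_1$ alone. If $L\ge3$, it also holds for estimating $b_2-b_1$.
\end{thm}

The spacing $b_2-b_1$ does not depend on how $\Theta$ is centered, so the difficulty is not caused by the identifiability convention. If $r^{K-1}\le d$, then $D\le 2Krd\log K$. Since the parameter space is bounded, the two theorems answer (P1) as follows.

\begin{cor}[Sharp rates]\label{cor:sharp}
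If $K\ge3$ and $2\le r\le d^{1/(K-1)}$, then for all $1\le n\le d^K$,
\[
R_{\mb}\asymp\min\Big\{1,\ \frac1n+\Big(\frac{Krd\log K}{n}\Big)^2\Big\},\qquad
R_\Theta\asymp\min\Big\{1,\ \frac{Krd\log K}{n}\Big\}.
\]
For every fixed $K\ge2$ and $r\ge1$, the same holds with $d$ in place of $Krd\log K$ and with constants that may depend on $K$ and $r$.
\end{cor}

There are three regimes. For $n=O(D)$, not even one cut-off point can be estimated consistently. For $D\ll n\ll D^2$, the risk for $\mb$ is the square of the risk for $\Theta$. For $n\ge D^2$, the rate is parametric. The order of the sample size required in Corollary~\ref{cor:clt} is therefore necessary for root-$n$ estimation.

The condition $r^{K-1}\le d$ says that the core has no more entries than one factor matrix. The model then has about $Krd$ degrees of freedom. The corollary shows that, with unknown cut-off points, the sample complexity of completion is larger than this by a factor of order exactly $\log K$. No factor $\log d$ is needed.

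\begin{rmk}
Theorems~\ref{thm:upper} and~\ref{thm:lower} also hold when $n$ indices are drawn uniformly with replacement, each with a fresh label. In the upper bound, sums over $\Omega$ become sums over draws. In the lower bound, the product in \eqref{eq:second} becomes an $n$-th power that is bounded by the same exponential.
\end{rmk}

\subsection{Tensor denoising at every rank}
When all entries are observed, the restriction on the rank can be removed.

\begin{thm}[Denoising]\label{thm:denoise}
Let $f$ be the logistic or probit link and let $\rho=1$. For all $K\ge2$ and $1\le r\le d$,
\[
R_{\mb}\asymp\frac1{d^K}+\Big(\frac{r^K+rd}{d^K}\Big)^2,
\]
with constants that may depend on $K$.
\end{thm}

Thus the parametric rate survives up to rank $r\asymp\sqrt d$ for every order $K\ge3$. For matrices it requires bounded rank.

\subsection{Suboptimality of the M-estimator}
The answer to the first part of (P2) is negative.

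\begin{thm}[The correction is necessary]\label{thm:mle}
Let $f$ be the logistic or probit link, and fix $K\ge2$ and $r\ge1$. Let $d\to\infty$ through even integers, with $n/d\to\infty$. Take $\theta^*_\omega=\alpha$ if $i_1\le d/2$ and $\theta^*_\omega=-\alpha$ otherwise. For Lebesgue-almost every $\mb^*\in\tB$ there is a constant $c>0$, which may depend on $\mb^*$, such that every maximizer in \eqref{eq:mle} satisfies
\[
\Prob\big(\norm{\hat\mb-\mb^*}^2\ge c\,d/n\big)\to1 .
\]
\end{thm}

In denoising, the worst-case error of $\hat\mb$ is therefore of order $d^{-(K-1)}$, as in Theorem 8.1 of \citet{lee2020}, while that of $\tilde\mb$ is of order $d^{-K}$. In the example the signal lies on the boundary $\norm\Theta_\infty=\alpha$. Its estimation errors can only point inward, so they do not average out, and $\hat\mb$ moves to compensate for them.

\section{Proofs}
We write $\gamma_\omega=\theta_\omega-\theta^*_\omega$, $\hat\gamma_\omega=\hat\theta_\omega-\theta^*_\omega$ and $\hat\delta=\delta(\hat\Theta,\hat\mb)$. On the compact convex set $[-\alpha,\alpha]\times\tB$, all $p_y$ are bounded away from zero, and $\log p_y$ and $\psi_\ell$ are Lipschitz. Lemmas~\ref{lem:uniform} and~\ref{lem:phase} are stated and proved in the Appendix.

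\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:clt}}
Let $G$ be the process in Lemma~\ref{lem:uniform} with $h_\omega=\log p_y$. Then $-\E G(\Theta,\mb)$ is the average over $\omega$ of the Kullback--Leibler divergence between the two label distributions. By Pinsker's inequality,
\[
-\E G(\Theta,\mb)\ge\frac2N\sum_\omega\max_\ell\big[f(b_\ell-\theta_\omega)-f(b^*_\ell-\theta^*_\omega)\big]^2
\ge\frac cN\sum_{\omega,\ell}(b_\ell-b_\ell^*-\gamma_\omega)^2\ge c\,\delta^2(\Theta,\mb).
\]
The last step uses $\sum_\omega\gamma_\omega=0$. Since $G(\hat\Theta,\hat\mb)\ge0$, the lemma with $\eta=c/2$ gives $\hat\delta^2\le2W/c$. Hence $\E\hat\delta^4\le C(D/n)^2$.

Now let $G$ be the process with $h_\omega=\psi_\ell$. Put $z=b_\ell-\theta_\omega$ and $z^*=b^*_\ell-\theta^*_\omega$. For nonrandom $(\Theta,\mb)$,
\[
\E\psi_\ell(y_\omega,\theta_\omega,\mb)=\frac{f(z^*)-f(z)}{f'(z)}=b^*_\ell-b_\ell+\gamma_\omega+O\big((z-z^*)^2\big).
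\]
This vanishes at the truth. Averaging over $\omega$ removes $\gamma_\omega$, so $\E G(\Theta,\mb)=b_\ell^*-b_\ell+O(\delta^2)$. The remainder in \eqref{eq:expansion} equals $\hat b_\ell-b^*_\ell+G(\hat\Theta,\hat\mb)$. By the lemma with $\eta=1$, it is at most $C\hat\delta^2+W$ in absolute value. This proves \eqref{eq:expansion}.

The leading sum in \eqref{eq:expansion}, before division by $n$, consists of bounded, independent, centered terms. Its variance is $n\sigma_\ell^2$, where $\sigma_\ell^2\asymp1$ is defined like $\hat\sigma_\ell^2$ at the true parameter. This gives the risk bound. If $n/D^2\to\infty$, then $\sqrt n\,\mathrm{Rem}_\ell\to0$ and $|\hat\sigma^2_\ell-\sigma^2_\ell|\le C\hat\delta\to0$ in probability. The corollary follows from Lindeberg's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $\mb^\circ$ in the interior of $\tB$ with $b_1^\circ\ne0$. The parameters $(0,\mb^\circ)$ and $(0,\mb^\circ+cn^{-1/2}\bm e_1)$ give data laws with Kullback--Leibler divergence at most $Cc^2$. The two-point method \citep[Chapter 2]{tsybakov2009} yields the term $1/n$. It remains to prove the terms involving $D_*$.

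\paragraph{Step 1: Matching the law of one entry.}
Let $\xi$ be a uniform sign in case (i), and let $\xi=\cos\phi$ with $\phi$ uniform on $[0,2\pi)$ in case (ii). For a small constant $c_*>0$, set
\[
\tau^2=c_*\min\{1,D_*/n\},\qquad b^\tau_\ell=f^{-1}\big(\E f(b^\circ_\ell-\tau\xi)\big).
\]
Since $\xi$ is symmetric, Taylor's theorem gives
\[
b^\tau_\ell=b^\circ_\ell+\frac{\tau^2\,\E\xi^2}2\,\frac{f''}{f'}(b^\circ_\ell)+o(\tau^2)\qquad\text{as }\tau\to0 .
\]
By Assumption~\ref{ass:link}, $f''/f'$ is odd and strictly decreasing. For $c_*$ small enough, we therefore have $\tau\le\alpha$, $\mb^\tau\in\tB$, $\norm{\mb^\tau-\mb^\circ}\le C\tau^2$, and
\begin{equation}\label{eq:sep}
|b_1^\tau-b_1^\circ|\ge c\tau^2,\qquad |(b^\tau_2-b^\tau_1)-(b^\circ_2-b^\circ_1)|\ge c\tau^2\quad\text{if }L\ge3 .
\end{equation}

Let $P_0$ be the law of the data under $(0,\mb^\tau)$. Let $P_1$ be the mixture law under $(\tau X,\mb^\circ)$, where $X$ is a random tensor constructed below. Put
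\[
q_y=p_y(0,\mb^\tau),\qquad a_y(x)=p_y(\tau x,\mb^\circ)/q_y-1\quad(|x|\le1).
\]
Then $\E a_y(\xi)=0$ by the choice of $\mb^\tau$. Also $\sum_yq_ya_y(x)=0$ and $|a_y|+|a_y'|\le C\tau$. If $X'$ is an independent copy of $X$, then
\begin{equation}\label{eq:second}
1+\chi^2(P_1\|P_0)=\E\prod_\omega\Big(1+\rho\sum_yq_ya_y(x_\omega)a_y(x'_\omega)\Big)\le\E e^{T},
\end{equation}
where $T=\rho\sum_\omega\sum_yq_ya_y(x_\omega)a_y(x'_\omega)$. Each factor is nonnegative, being the $P_0$-expectation of a product of two likelihood ratios. We show that $\E e^T\le1.1$ in both cases.

\paragraph{Step 2: Random signs, for case (i).}
Let $X=u_1\otimes\cdots\otimes u_K$, where $u_2,\ldots,u_K$ have independent uniform signs as entries. The vector $u_1$ consists of $m=\lfloor d/2\rfloor$ pairs $(\varepsilon,-\varepsilon)$ with independent uniform signs $\varepsilon$, followed by a zero if $d$ is odd. Then $\tau X\in\tP$ and $\norm{X}_F^2\ge N/4$.

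We have $a_y(-1)=-a_y(1)$ and $a_y(0)=O(\tau^2)$. Hence
\[
T\le\lambda\,\bar\varepsilon_1\cdots\bar\varepsilon_K+Cn\tau^4/d,\qquad 0\le\lambda\le Cn\tau^2\le Cc_*d .
\]
Here $\lambda$ is nonrandom, and the $\bar\varepsilon_k$ are independent averages of uniform signs, with $m$ terms for $k=1$ and $d$ terms otherwise. The second term comes from the zero slice and is at most $Cc_*^2$. Integrating over $\bar\varepsilon_1$ and then over the sub-Gaussian variable $\bar\varepsilon_2$ gives
\[
\E e^{\lambda\bar\varepsilon_1\cdots\bar\varepsilon_K}\le\E e^{\lambda^2\bar\varepsilon_2^2/(2m)}\le\Big(1-\frac{\lambda^2}{md}\Big)^{-1/2}.
\]
So $\E e^T\le1.1$ for small $c_*$.

\paragraph{Step 3: Random phases, for case (ii).}
Partition the mode-1 indices into $\lfloor d/2\rfloor$ cells of size two, except for one cell of size three if $d$ is odd. Divide the cells as evenly as possible into $H=\lfloor r/2\rfloor$ groups. As $d\ge r^2\ge4H^2$, the number $m_g$ of cells in group $g$ satisfies $2H\le m_g\le d/H$.

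Draw independent uniform phases: one phase $\phi_J$ for each cell $J$, and one phase $\phi_{g,k,i}$ for each $g\in[H]$, $2\le k\le K$ and $i\in[d]$. If $i_1$ is the $t$-th member of a cell $J$ in group $g$, set
\[
\Phi_\omega=\phi_J+\frac{2\pi t}{|J|}+\sum_{k=2}^K\phi_{g,k,i_k},\qquad x_\omega=\cos\Phi_\omega .
\]
The tensor $X$ is the real part of a sum of $H$ complex rank-one tensors, so $\mathrm{rank}(X)\le2H\le r$. Its entries sum to zero because the roots of unity in each cell do. Thus $\tau X\in\tP$.

The variables $\cos2\Phi_\omega$ are centered, and two of them are uncorrelated unless their indices agree in modes $2,\ldots,K$. Their average therefore has variance at most $d^{-(K-1)}\le1/16$. Since $2x_\omega^2=1+\cos2\Phi_\omega$, Chebyshev's inequality gives
\begin{equation}\label{eq:energy}
\Prob\big(\norm X_F^2\ge N/4\big)\ge3/4 .
\end{equation}

The function $\phi\mapsto a_y(\cos\phi)$ is real and even with mean zero, so it has a Fourier expansion $\sum_{s\ne0}\hat a_{y,s}e^{\ii s\phi}$ with real coefficients. Its derivative is $O(\tau)$. The Cauchy--Schwarz and Parseval inequalities give $\sum_s|\hat a_{y,s}|\le C\tau$. Consequently
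\[
T=\rho\sum_{s,s'\ne0}c_{s,s'}S_{s,s'},\qquad S_{s,s'}=\Real\sum_\omega e^{\ii(s\Phi_\omega+s'\Phi'_\omega)},\qquad M:=\sum_{s,s'}|c_{s,s'}|\le C\tau^2 ,
\]
where $c_{s,s'}=\sum_yq_y\hat a_{y,s}\hat a_{y,s'}$. Jensen's inequality with weights $|c_{s,s'}|/M$ shows that
\begin{equation}\label{eq:jensen}
\E e^T\le\sup_{s,s'\ne0}\ \max_\pm\ \E\exp(\pm\rho MS_{s,s'}).
\end{equation}

Fix $s,s'\ne0$. If $\phi,\phi'$ are independent and uniform, then $s\phi+s'\phi'$ is uniform modulo $2\pi$. Therefore
\[
S_{s,s'}=\sum_{g=1}^H\Real\Big(A_g\prod_{k=2}^KB_{g,k}\Big),
\]
where all the $A_g$ and $B_{g,k}$ are independent. Each $B_{g,k}$ is a sum of $d$ independent uniform points of the unit circle. Each $A_g$ is a sum of $m_g$ such points with the nonrandom weights $\sum_te^{2\pi\ii(s+s')t/|J|}\in\{0,2,3\}$. As $|A_g|\le3m_g$ and $\E|A_g|^2\le9m_g$, we have
\[
\E|A_g|^{2j}\le(3m_g)^{2j}/m_g\qquad(j\ge1).
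\]

A bounded, rotation-invariant complex variable $Z$ satisfies $\E e^{\Real Z}=\sum_{j\ge0}\E|Z|^{2j}/(4^jj!^2)$. With $\mu_j=\E|B_{g,k}/d|^{2j}$, group $g$ thus contributes to \eqref{eq:jensen} a factor of at most
\[
1+\frac1{m_g}\sum_{j\ge1}\frac{\lambda_g^{2j}}{j!^2}\,\mu_j^{K-1},\qquad
\lambda_g=\tfrac32\rho Mm_gd^{K-1}\le\frac{Cn\tau^2}{H}\le Cc_*Kd\log K .
\]
The last step uses $r\le3H$. For small $c_*$, Lemma~\ref{lem:phase} bounds the series by $\sum_{j\ge1}9^{-j}=1/8$. Since $m_g\ge2H$,
\[
\E e^T\le\Big(1+\frac1{16H}\Big)^H\le e^{1/16}<1.1 .
\]

\paragraph{Step 4: Reduction to testing.}
In both cases the total variation distance between $P_0$ and $P_1$ is at most $\frac12\sqrt{0.1}<1/6$. The two error probabilities of any test therefore sum to at least $5/6$. The cut-off points are nonrandom under each hypothesis. By \eqref{eq:sep}, any estimator of $b_1$, or of $b_2-b_1$, has worst-case risk at least $c\tau^4$.

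Given an estimator $\check\Theta$, consider the test that rejects $P_0$ when $\norm{\check\Theta}_F\ge\tau\sqrt N/4$. Under $P_0$, a wrong decision means an estimation error of at least $\tau\sqrt N/4$. The same is true under $P_1$ on the event in \eqref{eq:energy}, which holds surely in case (i). So the probabilities of such an error under the two hypotheses sum to at least $5/6-1/4$. This gives $R_\Theta\ge c\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:denoise}}
The upper bound follows from Theorem~\ref{thm:upper}, and the term $1/N$ of the lower bound from Theorem~\ref{thm:lower}. If $r=1$, that term dominates, so assume $r\ge2$.

Let $F$ be the larger of the index sets $[r-1]^K$ and $[r-1]\times[d]\times\{1\}^{K-2}$. Then $|F|\ge2^{-K-1}(r^K+rd)$, and every tensor supported on $F$ has rank at most $r-1$. Choose $0<\alpha'\le\alpha/2$ so that $\mb^\circ-t\bm1\in\tB$ whenever $|t|\le\alpha'$.

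On $[-\alpha',\alpha']$, the function $x\mapsto x$ is not a linear combination of $1$ and the functions $f(b_\ell^\circ-x)$. Indeed, such an identity would extend to $\R$ by analyticity, and $f$ is bounded. By the Hahn--Banach theorem, some signed measure on this interval annihilates $1$ and every $f(b^\circ_\ell-x)$, but not $x$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$. They have different means and equal integrals of each $f(b^\circ_\ell-x)$.

Under prior $i\in\{0,1\}$, fill $F$ with independent draws $x_\omega$ from $\nu_i$, and put $x_\omega=0$ elsewhere. With $\bar x=N^{-1}\sum_\omega x_\omega$, set $\theta_\omega=x_\omega-\bar x$ and $\mb=\mb^\circ-\bar x\bm1$. This parameter lies in $\tP\times\tB$, and $b_\ell-\theta_\omega=b_\ell^\circ-x_\omega$. So the data have the same law under the two priors, and any estimator of $b_1$ has the same mean under both. The prior means of $b_1$ differ by $c|F|/N$. By Jensen's inequality, one of the two Bayes risks is at least $(c|F|/2N)^2$. \qed

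\subsection{Proof of Theorem~\ref{thm:mle}}
Constants in this proof may depend on $K$, $r$ and $\mb^*$. Let $\zeta(y,\theta,\mb)=\partial_\theta\log p_y(\theta,\mb)$ be the score, and let $I(\theta,\mb)=\sum_yp_y\zeta^2>0$ be the Fisher information.

\paragraph{Step 1: The choice of $\mb^*$.}
We take any $\mb^*$ in the interior of $\tB$ with $I(\alpha,\mb^*)\ne I(-\alpha,\mb^*)$. To see that almost every point qualifies, note that $I(\alpha,\mb)-I(-\alpha,\mb)$ is real analytic on the connected set $\{b_1<\cdots<b_{L-1}\}$. It suffices to show that it is not identically zero. If it were, then $I$ would be periodic in $\theta$, because $I$ depends only on $\mb-\theta\bm1$. But with $z=b_1-\theta$, the Cauchy--Schwarz inequality gives
\[
0<I(\theta,\mb)\le\frac{f'(z)^2}{f(z)}+\int_z^\infty\frac{(f'')^2}{f'}\ \longrightarrow\ 0\qquad\text{as }\theta\to-\infty,
\]
a contradiction.

Put $\tau=\sqrt{d/n}\to0$, $m=N^{-1}\sum_\omega|\hat\gamma_\omega|$ and $e=\norm{\hat\mb-\mb^*}$. By Theorem~\ref{thm:upper}, $m$, $e$ and $\hat\delta$ are $O_P(\tau)$. Each use of Lemma~\ref{lem:uniform} below therefore incurs an error $O_P(\tau^2)$.

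\paragraph{Step 2: Shrinkage of the signal moves the cut-off points.}
Feasibility forces $\hat\gamma_\omega\le0$ on the half where $\theta^*_\omega=\alpha$, and $\hat\gamma_\omega\ge0$ on the other half. As $\sum_\omega\hat\gamma_\omega=0$, the sums of $\hat\gamma_\omega$ over the two halves are $-Nm/2$ and $Nm/2$.

With probability tending to one, $\hat\mb$ is interior to $\tB$. Differentiating the likelihood in $\mb$ along $\bm1$ then gives $\sum_{\omega\in\Omega}\zeta(y_\omega,\hat\theta_\omega,\hat\mb)=0$. For nonrandom parameters,
\[
\E\zeta(y_\omega,\theta_\omega,\mb)=-I(\theta^*_\omega,\mb^*)\gamma_\omega+O\big(\norm{\mb-\mb^*}+\gamma_\omega^2\big).
\]
Moreover $n^{-1}\sum_{\omega\in\Omega}\zeta(y_\omega,\theta_\omega^*,\mb^*)=O_P(n^{-1/2})=o_P(\tau)$. Lemma~\ref{lem:uniform} with $h_\omega=\zeta$ now yields
\[
0=\tfrac m2\big[I(\alpha,\mb^*)-I(-\alpha,\mb^*)\big]+O(e)+o_P(\tau).
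\]
Hence
\begin{equation}\label{eq:shrink}
m\le Ce+o_P(\tau).
\end{equation}

\paragraph{Step 3: Shrinkage must occur.}
Let $\hat t_i$ be the sum of the entries in slice $i$ of $\hat\Theta$, and let
\[
\hat Z_i=\sum_{\omega\in\Omega,\ i_1=i}\hat\theta_\omega\,\zeta(y_\omega,\hat\theta_\omega,\hat\mb).
\]
Define $Z_i$ in the same way at the true parameter.

Suppose that $\hat t_i>0>\hat t_j$ and that $\hat Z_i,\hat Z_j<0$. Multiply slice $i$ by $1-u|\hat t_j|$ and slice $j$ by $1-u\hat t_i$. For small $u>0$, this preserves the rank bound, the entrywise bound and the centering. The log-likelihood has derivative $-|\hat t_j|\hat Z_i-\hat t_i\hat Z_j>0$ at $u=0$, which contradicts optimality. So either $\hat Z_i\ge0$ whenever $\hat t_i>0$, or $\hat Z_i\ge0$ whenever $\hat t_i<0$.

If $\hat t_i$ does not have the sign of the true slice, the average absolute error in that slice is at least $\alpha$. There are at most $md/\alpha=o_P(d)$ such slices. Therefore, in at least one of the two halves, $\hat Z_i\ge0$ for all but $o_P(d)$ indices.

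The $Z_i$ are independent, and identically distributed within each half. Each is a sum of bounded, independent, centered terms with total variance $\alpha^2I(\pm\alpha,\mb^*)\,n/d\to\infty$. By the central limit theorem, $\Prob(Z_i\le-c\sqrt{n/d})\ge1/4$ for large $d$. With probability tending to one, each half thus contains at least $d/10$ such indices. It follows that, with probability tending to one,
\[
\frac d{20}\,c\sqrt{n/d}\ \le\ \sum_i|\hat Z_i-Z_i|\ \le\ C\sum_{\omega\in\Omega}\big(|\hat\gamma_\omega|+e\big).
\]
Lemma~\ref{lem:uniform} with $h_\omega=|\theta-\theta^*_\omega|$ gives $n^{-1}\sum_{\omega\in\Omega}|\hat\gamma_\omega|=m+O_P(\tau^2)$, and $|\Omega|/n\to1$ in probability. Dividing the display by $n$, we get $c\tau\le C(m+e)+o_P(\tau)$. Together with \eqref{eq:shrink}, this shows that $e\ge c\tau$ with probability tending to one. \qed

\section{Conclusions}
The cut-off points of an ordinal tensor model can be estimated with the square of the error for the signal, down to the parametric rate. In the ranges we cover, no estimator does better, and the likelihood maximizer can do much worse.

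Several questions remain. For completion with growing rank, our bounds need not match when $K=2$ or $r^{K-1}>d$. The estimator \eqref{eq:onestep} starts from a non-convex optimization, and we make no claim about polynomial-time procedures. Theorem~\ref{thm:mle} uses a signal on the boundary of the parameter space, and we do not know the worst-case error of $\hat\mb$ over signals well inside it.

\appendix
\section{Auxiliary lemmas}

The first lemma is a uniform deviation bound with no logarithm of $d$ or $n$. Counting sign patterns to measure the complexity of low-rank models is due to \citet{srebro2005}; see \citet{khavari2021} for tensors and \citet{zhang2023} for related covering bounds. We use the following published results, in which $\varepsilon_i$ and $\varepsilon_{ik}$ denote independent uniform signs.
\begin{enumerate}
\item[(a)] If $Q(x,\cdot)$ is a polynomial of degree at most $q$ in $p$ variables for each $x$, then the sets $\{x\colon Q(x,w)>0\}$, $w\in\R^p$, have VC dimension at most $2p\log_2(8eq)$ \citep{warren1968,goldberg1995}.
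\item[(b)] In a class of VC dimension $V$, a subfamily whose pairwise symmetric differences have probability at least $u\in(0,1]$ has at most $e(V+1)(2e/u)^V$ members \citep{haussler1995}.
\item[(c)] If $|h_i(s)-h_i(s')|\le\norm{v_i(s)-v_i(s')}$ for all $s,s'$, then $\E\sup_s\sum_i\varepsilon_ih_i(s)\le\sqrt2\,\E\sup_s\sum_{i,k}\varepsilon_{ik}v_{ik}(s)$ \citep{maurer2016}.
\item[(d)] Let $X_i(s)$ be independent centered processes bounded by $B$, with $\sum_i\mathrm{Var}X_i(s)\le v$ for all $s$. Then $Z=\sup_s|\sum_iX_i(s)|$ exceeds $2\E Z+C(\sqrt{vx}+Bx)$ with probability at most $e^{-x}$, for an absolute constant $C$ \citep{klein2005}.
\end{enumerate}

\begin{lem}[Uniform deviations]\label{lem:uniform}
Let the functions $h_\omega(y,\theta,\mb)$ be $\Lambda$-Lipschitz in $(\theta,\mb)\in[-\alpha,\alpha]\times\tB$, and put
\[
G(\Theta,\mb)=\frac1n\sum_{\omega\in\Omega}\big[h_\omega(y_\omega,\theta_\omega,\mb)-h_\omega(y_\omega,\theta^*_\omega,\mb^*)\big].
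\]
For each $\eta>0$ there is a random variable $W\ge0$ with $\E W^2\le C(D/n)^2$ such that
\[
|G(\Theta,\mb)-\E G(\Theta,\mb)|\le\eta\,\delta^2(\Theta,\mb)+W\qquad\text{for all }(\Theta,\mb)\in\tP\times\tB .
\]
Here $C$ may also depend on $\eta$ and $\Lambda$.
\end{lem}

\begin{proof}
Condition on $\Omega$. Let $U$ be the set of unit vectors in $\R^\Omega$ that are restrictions of a difference of two tensors of rank at most $r$. In terms of the cores and factor matrices, the inner product of such a difference with a fixed vector is a polynomial of degree $K+1$ in $2(r^K+Krd)$ variables. By (a), the half-spaces with normals in $U$ have VC dimension at most $CD$.

Under the standard Gaussian measure, the half-spaces with unit normals $v,v'$ differ on a set of probability $\angle(v,v')/\pi\ge\norm{v-v'}/\pi$. By (b), the logarithm of the covering number of $U$ at radius $u\le2$ is at most $CD\log(C/u)$. Dudley's entropy bound \citep[Chapter 8]{vershynin2018} gives, for every $\Omega$ with $U$ nonempty,
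\begin{equation}\label{eq:width}
\E_\varepsilon\sup_{v\in U}\langle\varepsilon,v\rangle\le C\sqrt D .
\end{equation}

Fix $t>0$. In this paragraph and the next, suprema are over feasible parameters with $\delta\le t$. Let $A=\E\sup\sum_{\omega\in\Omega}\varepsilon_\omega\gamma_\omega$. By \eqref{eq:width}, followed by symmetrization and (c) applied to the square function on $[-2\alpha,2\alpha]$,
\[
A^2\le CD\ \E\sup\sum_{\omega\in\Omega}\gamma_\omega^2\le CD\,(nt^2+CA).
\]
Hence $A\le C(t\sqrt{nD}+D)$.

Let $Z_t=\sup n|G-\E G|$. The process vanishes at the truth, so after symmetrization the absolute value can be removed at the cost of a factor two. Then (c), with $v_\omega=\Lambda(\gamma_\omega,\mb-\mb^*)$, gives
\[
\E Z_t\le C\Lambda\big(A+t\sqrt{nL}\big)\le C\big(t\sqrt{nD}+D\big).
\]
The summands of $nG$, indexed by $\omega\in[d]^K$, are independent and bounded, and their variances sum to at most $\Lambda^2nt^2$.

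For $u>0$ and integers $j\ge0$, apply (d) with $nt_j^2=2^j(D+u)$ and $x=u+j$. With probability at least $1-2e^{-u}$,
\[
Z_{t_j}\le C(1+j)2^{j/2}(D+u)\qquad\text{for all }j\ge0 .
\]
A parameter with $t_{j-1}<\delta\le t_j$ has $n\eta\delta^2\ge\eta2^{j-1}(D+u)$. On the same event, therefore, $W=\sup_{\tP\times\tB}\{|G-\E G|-\eta\delta^2\}$ is at most $C(D+u)/n$. Integrating this tail bound proves the lemma.
\end{proof}

The second lemma is the source of the factor $\log K$ in the lower bound.

\begin{lem}[Moments of random phases]\label{lem:phase}
Let $\mu_j=\E|d^{-1}\sum_{i=1}^de^{\ii\phi_i}|^{2j}$, where the $\phi_i$ are independent uniform phases and $d\ge4$. There is an absolute constant $c_0>0$ such that, for all $K\ge3$ and $0\le\lambda\le c_0Kd\log K$,
\[
\frac{\lambda^{2j}}{j!^2}\,\mu_j^{K-1}\le9^{-j}\qquad\text{for all }j\ge1 .
\]
\end{lem}

\begin{proof}
Expanding the power shows that $\mu_j$ is the probability that two independent multinomial vectors, each with $j$ trials and $d$ equally likely outcomes, coincide. So $\mu_j$ is at most the largest multinomial probability. In particular, $\mu_j\le j!/d^j$. For a positive integer $x$, Stirling's bounds and $d\ge4$ give
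\[
\mu_{xd}\le\frac{(xd)!}{x!^d\,d^{xd}}\le e\sqrt{xd}\,(2\pi x)^{-d/2}\le(4x)^{-d/4}.
\]
Since $\mu_j$ is nonincreasing in $j$, it follows that $\mu_j\le(2j/d)^{-d/4}$ for all $j\ge d$.

We may take $\lambda=\kappa d$ with $\kappa=c_0K\log K$. If $j\le d$, then $j!\le((j+1)/2)^j\le(5d/8)^j$. The quantity in the lemma is then at most
\[
\kappa^{2j}(j!/d^j)^{K-3}\le\big[\kappa^2(5/8)^{K-3}\big]^j .
\]
For small $c_0$, the bracket is at most $1/9$ for all $K\ge3$.

If $j=xd$ with real $x>1$, the quantity is at most $(e\kappa/x)^{2j}(2x)^{-(K-1)d/4}$. As $(K-1)/4\ge K/6$, it suffices to show that
\begin{equation}\label{eq:last}
2x\log(3e\kappa/x)\le\frac K6\log(2x).
\end{equation}
For $x\ge\sqrt K$, the inequality $\log t\le t/e$ bounds the left side by $6c_0K\log K$, while the right side is at least $(K\log K)/12$. For $1<x<\sqrt K$, the inequality $\log t\le\sqrt t$ bounds the left side by $2\sqrt{3e\kappa x}\le2K\sqrt{3ec_0}$, while the right side is at least $(K\log2)/6$. So \eqref{eq:last} holds for small $c_0$.
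\end{proof}

\end{document}
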